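# A Characterization of Tractable Tensor Train Transports for Optimal Experimental Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep inverse Rosenblatt transports (DIRTs) are compositions of tensor train maps. In Bayesian optimal experimental design they serve as surrogates for the joint law of design, data and parameters. We determine which densities they approximate at polynomial cost. A density on a cube with polynomially bounded log-Lipschitz constant has DIRT approximations of size polynomial in the dimension and the inverse accuracy if and only if its coordinates can be sampled in order by circuits of polynomial size. In that case, tensor train rank two suffices in every layer. We obtain polynomial-size surrogates for the A- and D-optimality criteria in two settings: nonlinear models with many parameters and few observations, and log-concave models with many of both. We also give a model with one observation for which tempering needs exponential ranks, although a polynomial-size DIRT of rank two exists.

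## 1. Introduction

Bayesian optimal experimental design (OED) compares experiments through the posteriors they are expected to produce. For nonlinear models, this means solving an inverse problem for many designs and many realizations of the data. Koval, Herzog and Scheichl [1] replace all these problems by one surrogate, a Knothe–Rosenblatt map to the joint density of design, data and parameters. They realize it as a deep inverse Rosenblatt transport (DIRT) [2, 3], a composition of triangular maps that are each defined by a functional tensor train (FTT). The cost depends on the ranks of these trains. The method of [1] is aimed at moderate numbers of parameters and experiments, and the rank bounds that would delimit its reach are left open.

Existing theory covers special structures or other formats. For one FTT and a Gaussian target, the rank bounds in [5] are exponential in the rank of the off-diagonal blocks of the precision matrix. The analysis in [2] bounds the DIRT error by the errors of the layers, without bounding their ranks. The reductions in [3, 4] need a low-dimensional informed subspace, and the rates for triangular maps in [6] need holomorphy and decaying influence of the variables. Compositional tensor trains can encode neural networks [7], but their layers are unconstrained maps on a lifted space. A DIRT layer is much more rigid. It is increasing in each coordinate, passes information only to later coordinates, and is determined by a density.

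**Our approach.** We compress one coordinate into a short interval and use the room around it as a register. On this register, rank-two layers act as translations controlled by earlier coordinates. Although all operations are monotone, they can evaluate a Boolean circuit, act on its result, and erase the intermediate values. The erasure is Bennett's [9], one of our recursions follows Barrington [10] and Ben-Or and Cleve [11], and randomness is removed as by Adleman [12]. Auxiliary variables [13] and storage in low-order digits [8] have been used in universality proofs for coupling flows, which need not be triangular.

**Contributions.** (i) We prove that polynomial-size DIRTs are equivalent to polynomial-size sequential samplers, and that rank two suffices (Theorem 3.7). Rank one gives only product densities, so this is optimal. (ii) We derive polynomial size bounds for two broad classes of non-Gaussian design problems, with errors controlled uniformly over a grid of designs (Theorem 4.1 and Corollary 4.2). (iii) We prove that a single layer needs rank exponential in the information gain, and that tempering can be exponentially worse than the best bridging densities (Proposition 5.1 and Theorem 5.2).

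**Limitations and outlook.** (i) Our transports are built from a sampler. We do not show that cross approximation finds them, and the polynomial exponents are large. (ii) For general samplers we use either sparse Fourier bases with large frequencies or dummy variables. Neither is needed for samplers of logarithmic depth. Whether both can always be avoided remains open. (iii) We bound the size of the surrogate, not the cost of searching a high-dimensional design space.

**Outline.** Section 2 fixes the setting. Section 3 proves the characterization, and Section 4 applies it to OED. Section 5 contains the lower bounds.

## 2. Background

We recall the design problem in Section 2.1 and the DIRT format in Section 2.2. Sequential samplers are defined in Section 2.3.

Unless stated otherwise, densities live on a unit cube and $\rho$ is the uniform density. The letters $c,C$ denote positive absolute constants. The total variation and Hellinger distances satisfy $D_H^2\le \mathrm{TV}\le\sqrt2\,D_H$, so they are interchangeable in polynomial bounds. The triangle inequality and a coordinatewise coupling give, respectively,

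$$
\mathbb E_{y\sim p}\,\mathrm{TV}\big(p(\cdot|y),q(\cdot|y)\big)\le 2\,\mathrm{TV}(p,q), \tag{2.1}
$$

$$
\mathrm{TV}(p,q)\le\sum_k\mathbb E_{p}\,\mathrm{TV}\big(p_{x_k|x_{<k}},q_{x_k|x_{<k}}\big). \tag{2.2}
$$

### 2.1 Bayesian optimal experimental design

Let $x=(e,d,m)\in[0,1]^n$ collect the design, the data and the parameters, in this order, with $n=N_e+N_d+N_m$. The design is uniform, so the joint density is $\pi(x)=\pi(d|e,m)\,\pi(m)$. We call $\pi$ *$\Lambda$-regular*, with $\Lambda\ge1$, if $\log\pi$ is $\Lambda$-Lipschitz in the maximum norm. All its marginal and conditional densities then lie between $\exp(-\Lambda)$ and $\exp(\Lambda)$.

The A- and D-optimality criteria are

$$
\Psi_A(e)=-\mathbb E_{\pi(d|e)}\operatorname{tr}\operatorname{Cov}_\pi(m|e,d),\qquad
\Psi_D(e)=\mathbb E_{\pi(d,m|e)}\log\frac{\pi(m|e,d)}{\pi(m)} .
$$

As in [1], a surrogate $\widehat\pi$ defines $\widehat\Psi_A$ and $\widehat\Psi_D$ by replacing $\pi$ everywhere except in the prior $\pi(m)$.

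### 2.2 Deep inverse Rosenblatt transports

A *layer* is a density

$$
q=\frac{g^2+\tau}{Z},\qquad g(x)=G_1(x_1)\cdots G_n(x_n),\qquad \tau>0,
$$

with cores $G_k(x_k)\in\mathbb R^{r_{k-1}\times r_k}$ and $r_0=r_n=1$. Its *rank* is $\max_k r_k$. Its Rosenblatt map $S_q$ has components $\int_0^{x_k}q(t|x_{<k})\,\mathrm dt$. A DIRT with layers $q_1,\dots,q_L$ is

$$
T=S_{q_1}^{-1}\circ\dots\circ S_{q_L}^{-1},\qquad \widehat\pi=T_\sharp\rho .
$$

Since $T$ is triangular and increasing, $\widehat\pi(x_k|x_{<k})=\partial_k(T^{-1})_k(x)$. The pushforwards under the partial compositions are the *bridging densities*.

In the upper bounds, the entries of the cores are trigonometric polynomials of period one, and all coefficients and $\tau$ are rational. The *size* of a DIRT is the number of bits needed to write down all its layers, with each entry given by its list of frequencies and coefficients. Size thus accounts for depth, ranks, basis functions and precision. The *bandwidth* is the largest frequency.

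A *padded* DIRT acts on a larger cube, obtained by inserting dummy coordinates. It is compared with the target extended by independent uniform dummies.

### 2.3 Sequential samplers

Let $B\ge2$ be a power of two. Divide $[0,1]$ into $B$ equal cells, and let $z_k\in\{1,\dots,B\}$ be the cell containing $x_k$. A *sequential sampler* consists of Boolean circuits $C_1,\dots,C_n$, where $C_k$ maps $z_{<k}$ and fresh random bits to $z_k$. Choosing $x$ uniformly in the resulting cell defines the sampler's density $\kappa$. Conditioning on a prefix means running the remaining circuits.

Circuits use NOR gates with two inputs, and we count inputs and constants as gates. The *size* $s$ of a sampler is $B$ plus the total number of gates. Its *depth* $t$ is the largest depth of the $C_k$. Any randomized polynomial-time algorithm for the conditionals yields circuits of polynomial size.

From a sampler of depth $t$ we will construct DIRTs of three *types*. For a *budget* $X$, they are defined as follows.

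| Type | Variables | Bound |
|---|---|---|
| (a) | original | size at most $\operatorname{poly}(X)$ |
| (b) | padded | size and bandwidth at most $\operatorname{poly}(X)$ |
| (c) | original | size and bandwidth at most $\operatorname{poly}(2^tX)$ |

## 3. Construction of Knothe–Rosenblatt maps using rank-two layers

Section 3.1 shows the mechanism for Gaussian targets. Section 3.2 introduces piecewise linear moves and realizes them by layers. Section 3.3 uses them to evaluate circuits, and Section 3.4 proves the characterization.

### 3.1 Two layers for Gaussian densities

A nearly product-form layer acts as a strong shear on a concentrated input. In this subsection only, we work on $\mathbb R^n$ with a standard Gaussian reference, $\tau=0$ and freely chosen basis functions. Each Rosenblatt map is then followed by the normal quantile function $\Phi^{-1}$ in every coordinate.

**Proposition 3.1.** *For every nondegenerate Gaussian density $\pi$ and every $\varepsilon>0$, there is a two-layer DIRT with $\mathrm{TV}(\widehat\pi,\pi)\le\varepsilon$ whose layers have ranks at most $n/2+2$ and $1$.*

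*Proof.* After a translation, $\pi(\cdot|x_{<k})=\mathcal N(\sum_{j<k}a_{kj}x_j,\sigma_k^2)$. Choose a box $[-A,A]^n$ of mass greater than $1-\varepsilon$ and a bounded smooth function $\vartheta$ equal to the identity on $[-A,A]$. Put $f_k=\sum_{j<k}a_{kj}\vartheta(x_j)$. With $\varphi_R$ the density of $\mathcal N(0,R^2I)$, define the first layer by

$$
g=\sqrt{\varphi_R}\,\Big(1+\frac1{2R^2}\sum_kx_kf_k\Big).
$$

Its rank after coordinate $i$ is at most $2+\min(i,n-i)$.

Given $x_{\le k}$, the terms $x_jf_j$ with $j>k$ are centered and mutually orthogonal under $\varphi_R$. Integrating them out adds only $O(R^{-2})$ to the squared bracket. For fixed $x_{<k}$, the conditional density of $x_k$ is therefore

$$
\varphi_R(x_k)\Big(1+\frac{x_kf_k}{R^2}+O\Big(\frac{1+x_k^2/R^2}{R^2}\Big)\Big).
$$

Its distribution function at fixed $x_k$ is $\Phi((x_k-f_k)/R)+O(R^{-2})$. The layer thus maps $x$ to a point $y$ with $Ry_k\to x_k-f_k$ and $R\,\partial_ky_k\to1$ as $R\to\infty$.

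Take $\mathcal N(0,R^{-2}\operatorname{diag}(\sigma_k^2))$ as the second layer. Then $\widehat\pi\to\pi$ pointwise on the box, so $\int\min(\widehat\pi,\pi)>1-\varepsilon$ for large $R$. ∎

### 3.2 Elementary moves and their tensor train realization

Let $K\ge2$. A *$K$-move* $V$ changes one coordinate by

$$
x_k\mapsto x_k+\gamma(x_j)\,\frac{h(Nx_k)}N,\qquad j<k,\quad N\in\mathbb N. \tag{3.1}
$$

Here $h$ is continuous, piecewise linear and of period one, with $h(0)=0$ and $1/K\le1+h'\le K$. The *control* $\gamma$ is a $\{0,1\}$-valued step function of period one. We allow $\gamma\equiv1$, in which case no index $j$ is needed.

A point $x$ is *safe* for $V$ if $x_j$ has distance at least $1/K$ from the jumps of $\gamma$, and both $0$ and $Nx_k$ have distance at least $1/K$ from the kinks of $h$.

**Lemma 3.2.** *For every $K$-move $V$ and $\delta\in(0,1)$, there is a layer $q$ of rank at most two such that, at all safe points and for all $i$,*

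$$
|S_q(x)-V(x)|_\infty\le\delta,\qquad |\log q(x_i|x_{<i})-\log\partial_iV_i(x)|\le\delta. \tag{3.2}
$$

*Moreover, $|\log q(x_i|x_{<i})|\le\log(4K)$ everywhere. The size is $\operatorname{poly}(n,K,\log N,\log\frac1\delta)$ and the bandwidth is $N\operatorname{poly}(K,\log\frac1\delta)$.*

*Proof.* Let $\gamma_\sigma,h_\sigma$ be the convolutions of $\gamma,h$ with a Gaussian of standard deviation $\sigma\le1$. Put $u=(1+h_\sigma')^{1/2}$. Then $\int_0^1u^2=1$ and $\bar u:=\int_0^1u\in(0,1]$. Define

$$
\nu=(1-\gamma_\sigma)^2+2\bar u\,\gamma_\sigma(1-\gamma_\sigma)+\gamma_\sigma^2,\qquad
g(x)=\frac{1-\gamma_\sigma}{\sqrt\nu}(x_j)+\frac{\gamma_\sigma}{\sqrt\nu}(x_j)\,u(Nx_k).
$$

The function $g$ has rank at most two. Since $\frac12\le\nu\le1$, we have $1/K\le g^2\le2K$. By the choice of $\nu$, $\int g^2\,\mathrm dx_k=1$ for every $x_j$. Hence $g^2$ is a density whose Rosenblatt map changes only $x_k$.

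Let $x$ be safe and $\theta=\exp(-1/(2K^2\sigma^2))$. Gaussian tail bounds give $|\gamma_\sigma-\gamma|\le\theta$ at $x_j$. They also give $|h_\sigma-h|\le K\theta$ and $|h_\sigma'-h'|\le K\theta$ at $0$ and at $Nx_k$. The value $g^2$ is $O(K)$-Lipschitz in $\gamma_\sigma$, and $\gamma(x_j)\in\{0,1\}$. Thus, uniformly in $t$,

$$
g^2(x_j,t)=1+\gamma(x_j)\,h_\sigma'(Nt)+O(K\theta).
$$

Evaluating at $t=x_k$ and integrating over $[0,x_k]$ proves (3.2) for $g^2$ with error $O(K^2\theta)$. This is at most $\delta/2$ for some $\sigma=1/\operatorname{poly}(K,\log\frac1\delta)$.

It remains to pass to trigonometric polynomials. The Gaussian convolution of a bounded function $v$ is entire, with derivative at most $C\|v\|_\infty/\sigma$ on the strip $|\operatorname{Im}z|\le\sigma$. On the strip $|\operatorname{Im}z|\le c\sigma/K^2$ we therefore have $\operatorname{Re}(1+h_\sigma')\ge1/(2K)$ and $\operatorname{Re}\nu\ge1/4$. The three univariate functions in $g$ are analytic and $O(K)$ there, so their Fourier coefficients decay geometrically at rate $c\sigma/K^2$.

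Truncate their series at degree $\operatorname{poly}(K,\log\frac1\delta)$ and round the coefficients, with uniform error $\delta'=\delta/\operatorname{poly}(K)$. Take a rational $\tau\in[\delta'/2,\delta']$. Because $g^2\ge1/K$, the resulting layer satisfies $|\log q-\log g^2|\le\delta/4$ everywhere. All conditional log-densities and distribution functions then change by at most $\delta/2$. ∎

A *program* is a composition $V=V^L\circ\dots\circ V^1$ of $K$-moves. A point is safe for it if each intermediate point is safe for the next move.

**Lemma 3.3.** *Let $V$ be a program of $L$ moves with $N\le N_*$, and let $\eta\in(0,1)$. There is a DIRT with $L$ layers of rank at most two such that*

$$
|\log\widehat\pi(x_i|x_{<i})-\log\partial_iV_i(x)|\le\eta
$$

*at all safe points, and $|\log\widehat\pi(x_i|x_{<i})|\le L\log(8K)$ everywhere. Its size is $\operatorname{poly}(n,L,K,\log(N_*/\eta))$, and its bandwidth is at most $N_*$ times such a polynomial.*

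*Proof.* Apply Lemma 3.2 to each move, with $2K$ in place of $K$ and $\delta=\eta/(2N_*LK^L)$. Within distance $1/(2KN_*)$ of a safe point, a move is affine and $K$-Lipschitz, and all points are safe with constant $2K$. By induction, the distances between the exact and approximate trajectories satisfy

$$
\Delta_\ell\le K\Delta_{\ell-1}+\delta\le\ell K^{\ell-1}\delta\le\frac1{2KN_*}.
$$

Diagonal Jacobian entries of triangular maps multiply under composition. The logarithmic errors in (3.2) therefore add up to at most $L\delta\le\eta$, and the global bounds add up to $L\log(8K)$. ∎

### 3.3 Evaluation of circuits by monotone moves

The *register* of coordinate $k$ is $y=256(x_k-\frac12)$. Let $\psi$ be an increasing piecewise linear map from an interval $I\subset[-64,64]$ into $[-64,64]$. Extend it by the identity on $|y|\ge96$ and linearly in the two gaps, where the slopes lie in $[\frac15,5]$. With or without a control, this is a move with $N=1$. In particular, we have

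- translations by at most $8$, on $I=[-32,32]$;
- multiplication by $8$, on $I=[-8,8]$;
- division by $8$, on $I=[-64,64]$.

These three will only be applied at distance at least one from the ends of $I$.

For $\alpha\le\frac14$, the *loading move* is $x_k\mapsto\frac12+x_k/256$ on $[\alpha,1-\alpha]$. It is the identity within distance $\alpha/2$ of $0$ and $1$, and linear in between. It places the old value of $x_k$ in the register. Its inverse is called *unloading*. Both are $O(1/\alpha)$-moves. Points of $[2\alpha,1-2\alpha]$ are safe for loading, and their images are safe for unloading.

For $\eta\in(0,\frac14)$, let $\mathcal X_\eta$ be the set of points whose coordinates all have distance at least $\eta/B$ from the cell boundaries. Let $f$ be a Boolean function of $z_{<k}$. A *shift by $\pm f$* is a program with the following property. Every point with $x_{<k}\in\mathcal X_\eta$ and $|y|\le3$ is safe, its register is mapped to $y\pm f(z_{<k})$, and its other coordinates end up unchanged.

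**Lemma 3.4.** *If $f$ has a circuit with $s$ gates and depth $t$, then shifts by $f$ and $-f$ exist with $K=O(B/\eta)$ and with each of the following bounds:*

*(a) $O(s)$ moves with $\log N=O(s)$;*

*(b) $O(s)$ moves with $N=1$, using $s$ dummy coordinates directly before $x_k$;*

*(c) $O(4^t)$ moves with $N=1$.*

*Proof.* A bit of $z_j$ is a step function of $x_j$ with jumps at cell boundaries. It can serve as a control that is safe on $\mathcal X_\eta$.

*Part (c).* For an input bit or a constant, one controlled translation suffices. Let $f=\mathrm{NOR}(f_1,f_2)$. Divide by $8$, shift by $f_1$ and by $f_2$, and multiply by $8$. The register now holds $y+8(f_1+f_2)$. This lies in $[-3,3]$ if $f=1$, and in $[5,19]$ if $f=0$.

Apply the increasing map that adds $\pm1$ on $[-4,3.25]$, is the identity on $[4.75,20]$, and is linear in between. Then divide by $8$, shift by $-f_1$ and by $-f_2$, and multiply by $8$. The result is $y\pm f$.

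Every inner shift is called at a register value of modulus at most $19/8<3$, and all kinks are avoided by at least $1/4$. Thus $K$ does not grow with the depth. The number of moves satisfies $L(t)\le4L(t-1)+5$.

For the other two parts, number the gates so that each follows its predecessors and the output is last. Let $b_i$ be the value of gate $i$. Put $D_i=2b_i$ for an input or constant, and $D_i=2-b_a-b_{a'}$ for a NOR gate with predecessors $a,a'$. Then $D_i\in\{0,1,2\}$, and $b_i=1$ exactly when $D_i=2$.

*Part (b).* Load the dummies with $\alpha=\eta/(2B)$, so that their registers lie in $[0,1]$. For $i=1,\dots,s$, add $2D_i$ to the $i$-th dummy register by at most three controlled translations. A finished register $a$ avoids $(3,4)$ and exceeds $3.5$ exactly when $b_a=1$. Hence $b_a$ is available as a safe control. Translate $y$ by $\pm b_s$, undo the other translations in reverse order, and unload the dummies.

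*Part (a).* Divide by $8$ a total of $2(s+1)$ times. From now on, the register has the form

$$
y=\sum_{i=1}^sD_i'\,64^{-i}+\xi\,64^{-s-1},\qquad D_i'\in\{0,1,2\},\quad|\xi|\le4, \tag{3.3}
$$

where initially all $D_i'$ vanish. For $a\le s$, this implies

$$
64^{a-1}y\equiv\frac{D_a'+\theta}{64}\pmod 1,\qquad|\theta|\le\frac2{63}+\frac4{64}<\frac1{10}.
$$

Let $w$ be the function of period one that vanishes outside $[\frac{1.25}{64},\frac{2.75}{64}]$, equals $1$ on $[\frac{1.75}{64},\frac{2.25}{64}]$, and is linear in between. Then $w(64^{a-1}y)$ is the indicator of $D_a'=2$. For $a<i\le s+1$, consider

$$
y\mapsto y\pm64^{-i}\,w(64^{a-1}y). \tag{3.4}
$$

This is a move (3.1) with $\gamma\equiv1$, $N=256\cdot64^{a-1}$ and $h=\pm64^{a-1-i}w$. Indeed, $64^{a-1}y\equiv Nx_k\pmod1$ and $|h'|\le1/32$. It is monotone because it writes at a finer scale than it reads. Points of the form (3.3) are safe for it with an absolute constant $K$.

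Now write $D_1,\dots,D_s$ in turn. An input needs one controlled translation by $2\cdot64^{-i}$. A NOR gate needs a translation by $2\cdot64^{-i}$ and two subtractions (3.4). Next, apply (3.4) with $a=s$ and $i=s+1$, which adds $\pm f$ to $\xi$. Erase the digits by running the writing steps backwards with opposite signs. The form (3.3) holds throughout. Finally, multiply by $8$ a total of $2(s+1)$ times. ∎

### 3.4 Equivalence of transports and sequential samplers

We first replace a sampler by explicitly computable probabilities.

**Lemma 3.5.** *Consider a sampler of size $s$ and depth $t$, and let $\varepsilon\in(0,1)$. There are an integer $M$ with $B\le M\le\operatorname{poly}(s/\varepsilon)$ and positive integers $n_{k,i}(z_{<k})$ with $\sum_{i=1}^Bn_{k,i}=M$ such that:*

- *for every $k$ and $z_{<k}$, the vector $(n_{k,i}/M)_i$ is within total variation $\varepsilon/n$ of the law of $C_k(z_{<k})$;*
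- *each test $n_{k,i}=v$ has a circuit of size $\operatorname{poly}(s/\varepsilon)$ and depth $t+O(\log(s/\varepsilon))$.*

*Proof.* Run $C_k$ on $J$ independent random strings. Apply Hoeffding's inequality and a union bound over the at most $nB^n$ triples $(k,z_{<k},i)$. For some $J=\operatorname{poly}(s/\varepsilon)$, the strings can be fixed so that all empirical frequencies have error at most $\varepsilon/(nB)$. We may also take $J\ge2nB/\varepsilon$.

Let $n_{k,i}$ be one plus the number of runs with output $i$, and let $M=J+B$. The total variation error is at most $\varepsilon/(2n)+B/M\le\varepsilon/n$. The runs are parallel, and counting has polynomial size and logarithmic depth. ∎

Let $p$ be the density with conditionals $p(x_k|x_{<k})=B\,n_{k,z_k}/M$.

**Proposition 3.6.** *For $\eta\in(0,\frac14)$ and each of the three types, there is a DIRT of rank at most two and budget $s/(\varepsilon\eta)$ such that*

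$$
|\log\widehat\pi(x_k|x_{<k})-\log p(x_k|x_{<k})|\le\eta\qquad\text{for all }k\text{ and }x\in\mathcal X_\eta. \tag{3.5}
$$

*Its number of layers $L$ and its dimension $n'$, including dummies, do not depend on $\eta$. Everywhere, $|\log\widehat\pi(x_k|x_{<k})|\le L\log(CM/\eta)$.*

*Proof.* We construct a program that is safe on $\mathcal X_\eta$ and equals $S_p$ there. It treats the original coordinates in the order $k=n,\dots,1$. Thus $x_{<k}$ still has its initial value while coordinate $k$ is treated.

For $1\le i\le B$ and $1\le v\le M$, let $\Theta_{i,v}\colon\mathbb R\to\mathbb R$ be continuous, equal to the identity left of cell $i$, of slope $Bv/M$ on cell $i$, and of slope one to its right. Let $f$ be the test $n_{k,i}=v$, and let $y\in[0,2]$. Consider the following steps:

1. divide by $8$, shift by $f$, and multiply by $8$;
2. apply $y\mapsto8+\Theta_{i,v}(y-8)$ on $I=[-1,11]$;
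3. divide by $8$, shift by $-f$, and multiply by $8$.

The map in step 2 is the identity for $y\le8$. Hence the three steps apply $\Theta_{i,v}$ if $f=1$ and do nothing if $f=0$. Running them for all $v$ applies $\Theta_{i,n_{k,i}}$ exactly once.

Load $x_k$ with $\alpha=\eta/(2M)$, and carry this out for $i=B,\dots,1$. Write $x_k=(z_k-1+\theta)/B$ with $\theta\in[\eta,1-\eta]$. The indices $i>z_k$ leave the register unchanged. After an index $i\le z_k$, it holds

$$
\frac{i-1}B+\frac1M\Big(\sum_{j=i}^{z_k-1}n_{k,j}+\theta\,n_{k,z_k}\Big).
$$

The register therefore stays in $[0,2]$ between indices, at distance at least $\eta/M$ from the kinks of the next map $\Theta$. For $i=1$ the displayed value is $(S_p)_k(x)$, which lies in $[\eta/M,1-\eta/M]$. Unloading completes coordinate $k$.

The program is safe on $\mathcal X_\eta$ with $K=O(M/\eta)$. It consists of $O(nBM)$ shifts and further moves. Since $\mathcal X_\eta$ is a union of boxes on which the program equals $S_p$, its diagonal derivatives there are the conditionals of $p$. The claims follow from Lemmas 3.3, 3.4 and 3.5. ∎

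By (3.5), $\widehat\pi\ge\exp(-n'\eta)\,p$ on a set of $p$-probability at least $1-2n'\eta$. Hence

$$
\mathrm{TV}(\widehat\pi,p)\le3n'\eta. \tag{3.6}
$$

The same bound holds after conditioning both densities on any prefix in $\mathcal X_\eta$. We can now prove the characterization.

**Theorem 3.7.** *Let $\pi$ be a density on $[0,1]^n$ and let $\varepsilon\in(0,1)$.*

*(i) Suppose a sampler of size $s$ satisfies $\mathrm{TV}(\kappa,\pi)\le\varepsilon$. Then, for each of the three types, there is a DIRT of rank at most two and budget $s/\varepsilon$ with $\mathrm{TV}(\widehat\pi,\pi)\le3\varepsilon$.*

*(ii) Suppose $\pi$ is $\Lambda$-regular and a DIRT of size $s$, of any rank and possibly padded, satisfies $\mathrm{TV}(\widehat\pi,\pi)\le\varepsilon$. Then there is a sampler of size $\operatorname{poly}(s\Lambda/\varepsilon)$ with $\mathrm{TV}(\kappa,\pi)\le6n\varepsilon$.*

*Consequently, for a family of densities with $\Lambda\le\operatorname{poly}(n)$, either all or none of the following achieve every error $\varepsilon$ at size $\operatorname{poly}(n/\varepsilon)$:*

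1. *sequential samplers;*
2. *DIRTs of arbitrary rank;*
3. *DIRTs of rank two;*
4. *padded DIRTs of rank two and bandwidth $\operatorname{poly}(n/\varepsilon)$.*

*Proof.* For (i), Lemma 3.5 and (2.2) give $\mathrm{TV}(p,\kappa)\le\varepsilon$. Apply Proposition 3.6 and (3.6) with $\eta=\varepsilon/(4n')$.

For (ii), we first show that $T^{-1}$ can be evaluated efficiently. The unnormalized marginal of $x_{\le k}$ under a layer is

$$
\tau+G_1\cdots G_k\,A_k\,(G_1\cdots G_k)^\top,\qquad A_{k-1}=\int_0^1G_kA_kG_k^\top\,\mathrm dx_k,
$$

where the recursion starts from $A=1$ at the last coordinate. The matrices $A_k$ are rational with $\operatorname{poly}(s)$ bits. Each component of $S_q$ is thus an explicit quotient whose denominator is at least $\tau\ge2^{-s}$. It is Lipschitz with constant $2^{\operatorname{poly}(s)}$ and can be evaluated to $b$ bits in time $\operatorname{poly}(s,b)$. There are at most $s$ layers, so both statements hold for $T^{-1}$.

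Choose a power of two $B\in[\Lambda/\varepsilon,2\Lambda/\varepsilon)$, and let $\pi_B$ be the cellwise average of $\pi$. Regularity gives $\mathrm{TV}(\pi_B,\pi)\le\varepsilon$. Given $z_{<k}$, the circuit $C_k$ draws $x_{<k}$ uniformly in that cell and draws any preceding dummies uniformly. It then draws $z_k$ with the cell probabilities of $\widehat\pi(\cdot|x_{<k})$, which are differences of values of $(T^{-1})_k$. Polynomially many bits implement this with error $\varepsilon/n$.

By convexity and (2.1), the exact version of $C_k$ has expected conditional error under $\pi_B$ at most $2\,\mathrm{TV}(\widehat\pi,\pi_B)\le4\varepsilon$. Then (2.2) gives $\mathrm{TV}(\kappa,\pi)\le4n\varepsilon+2\varepsilon\le6n\varepsilon$. The final statement follows from (i) and (ii). ∎

**Remark 3.8 (Other triangular surrogates).** The proof of (ii) uses only that $T^{-1}$ can be evaluated in polynomial time and has Lipschitz constant $2^{\operatorname{poly}(s)}$. It applies equally to other bases and to polynomial, spline or neural triangular maps with these two properties. On regular densities, none of them is superpolynomially more compact than a DIRT of rank two.

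## 4. Optimal experimental design using rank-two transports

The error bound in [1] controls the D-criterion on average over the design. An optimizer may select an exceptional design, so Section 4.1 gives a bound at every *grid design*, meaning every $e$ whose coordinates are cell midpoints. Section 4.2 supplies samplers for two classes of models.

In the padded case, each dummy belongs to the block of the coordinate it precedes. Dummy designs are fixed at a midpoint, and dummy parameters are omitted from the trace. This leaves $\Psi_A$ and $\Psi_D$ unchanged.

### 4.1 Error estimates for the optimality criteria

**Theorem 4.1.** *Let $\pi$ be $\Lambda$-regular and $\varepsilon\in(0,1)$. Suppose a sampler of size $s$ satisfies $\mathrm{TV}(\kappa(\cdot|e),\pi(\cdot|e))\le\varepsilon$ at every grid design. For each of the three types, there is a DIRT of rank at most two and budget $s\Lambda/\varepsilon$ such that, at every grid design,*

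$$
\mathrm{TV}\big(\widehat\pi(\cdot|e),\pi(\cdot|e)\big)\le3\varepsilon,
$$

$$
|\widehat\Psi_A(e)-\Psi_A(e)|\le3N_m\varepsilon,\qquad
|\widehat\Psi_D(e)-\Psi_D(e)|\le C(\Lambda+n\log B)\,\varepsilon .
$$

*Proof.* Take the DIRT of Proposition 3.6 with $3n'\eta\le\varepsilon$. Fix a grid design and omit it from the notation. We have $\mathrm{TV}(p,\pi)\le2\varepsilon$, and the first bound follows from the conditional form of (3.6).

For any law, $-\Psi_A$ is the minimum of $\mathbb E|m-\phi(d)|^2$ over functions $\phi$ with values in the cube. The integrand lies in $[0,N_m]$, which proves the second bound.

Let $\Psi_D^p$ be the surrogate criterion defined by $p$. Then

$$
\widehat\Psi_D-\Psi_D^p=(\mathbb E_{\widehat\pi}-\mathbb E_p)\log\frac{\widehat\pi(m|d)}{\pi(m)}+\mathbb E_p\log\frac{\widehat\pi(m|d)}{p(m|d)} .
$$

Both integrands are bounded in modulus by $U=\Lambda+n'\big(L\log(CM/\eta)+\log M\big)$. On $\mathcal X_\eta$, the second is bounded by $n'\eta$. Hence $|\widehat\Psi_D-\Psi_D^p|\le9n'U\eta$. Since $U$ is logarithmic in $1/\eta$, this is at most $\varepsilon$ for some $\eta=1/\operatorname{poly}(n',L,M,\Lambda,1/\varepsilon)$. That choice respects the stated budget.

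Next,

$$
\Psi_D^p-\Psi_D=\mathbb E_p\,\mathrm{KL}\big(p(\cdot|d)\,\|\,\pi(\cdot|d)\big)+(\mathbb E_p-\mathbb E_\pi)\log\frac{\pi(m|d)}{\pi(m)} .
$$

The last term is at most $8\Lambda\varepsilon$ in modulus. For $a\ge b>0$ we have $a\log(a/b)\le(a-b)(1+\log(a/b))$. Moreover, $p(m|d)/\pi(m|d)\le B^n\exp(\Lambda)$. The divergence is therefore at most $1+\Lambda+n\log B$ times the total variation distance of the two posteriors. By (2.1), that distance has mean at most $4\varepsilon$. ∎

### 4.2 Two tractable classes of design problems

Consider a family of $\Lambda$-regular models. We call a function *efficiently computable* if circuits of size $\operatorname{poly}(n\Lambda2^b)$ evaluate it to accuracy $2^{-b}$ at points with $b$-bit coordinates. This permits solvers whose cost is polynomial in the inverse tolerance.

We use the following result of Applegate and Kannan [14]. Let $\log w$ be concave and $\Lambda'$-Lipschitz in the maximum norm on $[0,1]^j$, and let $B\ge2\Lambda'$. Consider the lazy nearest-neighbor Metropolis chain on the $B^j$ cell midpoints with stationary law proportional to $w$. From any start, it is within total variation $\varepsilon$ of that law after $\operatorname{poly}(j,B,\log\frac1\varepsilon)$ steps.

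**Corollary 4.2.** *Assume one of the following.*

*(i) The function $\log\pi$ is efficiently computable, and $\pi\le W$.*

*(ii) The observations are independent given $(e,m)$. The functions $\log\pi(d_j|e,m)$ and $\log\pi(m)$ are $\Lambda$-Lipschitz, efficiently computable and concave in $m$. In this case put $W=1$.*

*Then, for every $\zeta\in(0,1)$, there are DIRTs of rank at most two, of types (a) and (b), with budget $n\Lambda W/\zeta$, that approximate both criteria within $\zeta$ at every grid design. Every grid maximizer of either surrogate criterion is within $3\zeta$ of the true optimal value over $[0,1]^{N_e}$.*

*In case (i), suppose also that the circuits for $\log\pi$ have depth $O(b+\log(n\Lambda))$. Then size and bandwidth $\operatorname{poly}(n\Lambda W/\zeta)$ are achieved without padding.*

*Proof.* We construct samplers with error $O(\varepsilon)$ at every grid design, using a power of two $B$ of order $n^2\Lambda^2/\varepsilon$. The design cells are drawn uniformly. Both procedures below make polynomially many random decisions. Computing the probabilities of these decisions to inverse polynomial accuracy changes the output law by at most $\varepsilon$.

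In case (i), give the cells of $(d,m)$ probabilities proportional to the midpoint values of $\pi$. The resulting histogram is within a factor $\exp(\Lambda/B)$ of $\pi(\cdot|e)$. To sample $z_k$, complete the prefix uniformly at random and accept with probability $\pi/W$, evaluated at the midpoint. An accepted completion has the exact conditional law of the histogram.

The acceptance probability is at least the marginal density of the prefix divided by $2W$. Prefixes with marginal density below $\varepsilon/n$ have total probability at most $\varepsilon/n$. By (2.2), it suffices to take the first accepted among $O((nW/\varepsilon)\log(2n/\varepsilon))$ trials. The trials run in parallel, and the exponential is a table look-up on logarithmically many bits. Under the additional assumption the sampler therefore has logarithmic depth, and type (c) gives the last claim.

In case (ii), evaluate all densities at midpoints. To sample $d_j$, draw $m$ with weights $\pi(m)\prod_{i<j}\pi(d_i|e,m)$, and then draw the cell of $d_j$ with weights $\pi(d_j|e,m)$. To sample $m_j$, draw $m_{\ge j}$ with weights $\pi(e,d,m)$ and keep its first coordinate. Each such conditional has discretization error $O(n\Lambda/B)$. The logarithms of the weights on the parameters are concave and $n\Lambda$-Lipschitz, so [14] gives accuracy $\varepsilon/n$ in polynomially many steps. Now use (2.2).

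Apply Theorem 4.1 with $\varepsilon=1/\operatorname{poly}(n\Lambda/\zeta)$. Finally, moving a design to the nearest grid design changes $\log\pi$ by at most $\Lambda/(2B)$. It therefore changes either criterion by at most $3n\Lambda^2/B\le\zeta$, which gives the statement on maximizers. ∎

**Example 4.3.** Take a uniform prior, a forward map with values in the cube, and Gaussian noise of standard deviation $\sigma\le1$ truncated to the cube. Then (i) holds with $W=(2/\sigma)^{N_d}$ for every efficiently computable Lipschitz forward map. For fixed $N_d$, the size is polynomial in $N_m$, $N_e$, $1/\sigma$ and the Lipschitz constant. No differentiability or informed subspace is required.

Case (ii) includes log-concave priors with exponential family observations whose natural parameters are affine in $m$. Their dependence on $e$ may be nonlinear. Here the size is also polynomial in $N_d$.

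**Remark 4.4 (A cheap likelihood is not enough).** We adapt an argument from [15]. Let $f\colon\{0,1\}^k\to\{0,1\}^k$ be one-way against polynomial-size circuits. Let $m\in[0,1]^k$ be uniform with leading bits $\bar m$, and put $\lambda(m)=\min\{1,k^2\min_i|m_i-\frac12|\}$. Draw the $d_j$ independently with densities proportional to $\exp\big(k\lambda(m)(2f_j(\bar m)-1)\,d_j\big)$.

This model is efficiently computable, with $\Lambda=\operatorname{poly}(k)$. Outside an event of probability $O(1/k)$, the data can be simulated from $f(\bar m)$ alone, and rounding them returns $f(\bar m)$. An accurate sequential sampler would thus invert $f$. By Theorem 3.7, the model has no DIRTs of size $\operatorname{poly}(k/\varepsilon)$, whatever their ranks.

## 5. Rank lower bounds for single layers and for tempering

Section 5.1 shows that depth is necessary, and Section 5.2 shows that the bridging densities matter. Both results are unconditional and hold for arbitrary basis functions.

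### 5.1 Information gain and the rank of a single layer

Fix a design. The random variable $\iota=\log(\pi(m|d)/\pi(m))$ has mean $\Psi_D$ under $\pi$. The following is a robust form of Holevo's bound of information by dimension [16].

**Proposition 5.1.** *Suppose a layer $q$ has rank $r$ between $d$ and $m$, and $\mathrm{TV}(q,\pi)\le1/5$. Then $r+1\ge\exp(I)/512$ for every median $I$ of $\iota$.*

*Proof.* Write $g=\sum_{\alpha\le r}a_\alpha(d)\,b_\alpha(m)$ with orthonormal $b_\alpha$. By Cauchy–Schwarz,

$$
q(m|d)=\frac{g^2+\tau}{|a(d)|^2+\tau}\le|b(m)|^2+1=:(r+1)\,\nu(m),
$$

and $\nu$ is a probability density. The event $E=\{\pi(d,m)>8(r+1)\,q(d)\nu(m)\}$ satisfies $q(E)\le\pi(E)/8$, so $\pi(E)\le8/35$. By Markov's inequality, each of the events $q(d)>8\pi(d)$ and $\nu(m)>8\pi(m)$ has $\pi$-probability at most $1/8$. Hence $\iota\le\log(512(r+1))$ with probability greater than $1/2$. ∎

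Informative experiments, which the designer seeks, therefore force large ranks on a single layer.

### 5.2 A model on which tempering needs exponential rank

Let $\chi$ denote the complex exponential of period one. The parameters $m=(a,b,w)\in[0,1]^k\times[0,1]^k\times[0,1]$ are uniform. We observe the phase $w+2a\cdot b$ modulo one, with von Mises noise. Thus $n=2k+2$, and the tempered densities are

$$
\pi^\beta(d,a,b,w)\propto\exp\big(\beta\operatorname{Re}\chi(w+2a\cdot b-d)\big),\qquad0\le\beta\le1 .
$$

The target $\pi^1$ has $\Lambda=O(n)$ and $W=O(1)$. Its logarithm is an inner product followed by a table look-up, so the proof of Corollary 4.2 gives it a sampler of logarithmic depth. By Theorem 3.7, it has unpadded rank-two DIRTs of size and bandwidth $\operatorname{poly}(n/\varepsilon)$.

The tempered construction in [1, 2] proceeds differently. Given a transport $T$ that approximates $\pi^\beta$, it approximates the square root of the pullback $T^\sharp\pi^{\beta'}$ by an FTT.

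**Theorem 5.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\varepsilon\le c_0/n$ and $0\le\beta<\beta'\le1$ with $\beta'-\beta\ge C_0\varepsilon$. Let $T$ be any increasing triangular diffeomorphism of the cube with $D_H(T_\sharp\rho,\pi^\beta)\le\varepsilon$. Then every FTT $g$ with*

$$
\big\|g-(T^\sharp\pi^{\beta'})^{1/2}\big\|_{L^2}\le\varepsilon
$$

*has rank at least $2^{k-1}$.*

*Proof.* Put $\Delta=\beta'-\beta$ and $\omega=d-2a\cdot b$. We first treat the exact transport $T_0$ to $\pi^\beta$.

The marginal of $(d,a,b)$ is uniform, so $T_0$ changes only the last coordinate. It maps $u$ to a von Mises quantile $w(u,\omega)$. This function has period one in $\omega$, has uniformly bounded derivatives, and satisfies $w(0,\omega)=0$. We have

$$
(T_0^\sharp\pi^{\beta'})^{1/2}=\Gamma(u,\omega):=A\exp\Big(\frac\Delta2\operatorname{Re}\chi\big(w(u,\omega)-\omega\big)\Big),\qquad c\le A\le C .
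$$

Both the oscillation and the Lipschitz constant of $\Gamma$ are $O(\Delta)$. Write $\Gamma=\Gamma_0(u)+\Gamma_1$ with $\Gamma_1=\sum_{j\ne0}\gamma_j(u)\chi(j\omega)$. The explicit formula at $u=0$ gives $\|\Gamma_1(0,\cdot)\|\ge c\Delta$. By the Lipschitz bound, half of this lower bound persists on an interval of $u$ of constant length. Hence $\|\Gamma_1\|\ge c\Delta$.

Regard $\Gamma_1$ as the kernel of an operator $\mathcal K$ from functions of $(b,u)$ to functions of $(d,a)$. Its Hilbert–Schmidt norm is $\|\Gamma_1\|$. For $\psi\in L^2$, let $\psi_j(b)=\int\gamma_j(u)\psi(b,u)\,\mathrm du$, extended by zero to $\mathbb R^k$. Then $\mathcal K\psi=\sum_{j\neq0}\chi(jd)\,\widehat{\psi_j}(2ja)$, where the hat denotes the Fourier transform. Orthogonality in $d$ and Plancherel's theorem yield

$$
\|\mathcal K\psi\|^2\le\sum_{j\ne0}(2|j|)^{-k}\|\psi_j\|^2\le2^{-k}\|\Gamma_1\|^2\|\psi\|^2 .
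$$

Suppose $g$ has rank $r<2^{k-1}$. Then $g-\Gamma_0$ has rank at most $r+1\le2^{k-1}$ between $a$ and $b$. The Eckart–Young theorem gives

$$
\|g-\Gamma\|^2\ge\big(1-(r+1)2^{-k}\big)\|\Gamma_1\|^2\ge c\Delta^2. \tag{5.1}
$$

For a general $T$, put $\mathcal R=T_0^{-1}\circ T$ and $\mu=\mathcal R_\sharp\rho$. Invariance of the Hellinger distance gives $D_H(\mu,\rho)\le\varepsilon$ and $\|(\det D\mathcal R)^{1/2}-1\|\le\sqrt2\,\varepsilon$. Since $\mathcal R^{-1}$ is the Rosenblatt map of $\mu$, inequality (2.1) gives, for each $i$,

$$
\mathbb E_\rho|\mathcal R_i(x)-x_i|\le\mathbb E_\mu\mathrm{TV}\big(\mu_{x_i|x_{<i}},\rho\big)\le2\sqrt2\,\varepsilon .
$$

As a function on the cube, $\Gamma$ has oscillation and partial derivatives $O(\Delta)$. Hence $\|\Gamma\circ\mathcal R-\Gamma\|^2\le C\Delta^2n\varepsilon$. Since $(T^\sharp\pi^{\beta'})^{1/2}=(\Gamma\circ\mathcal R)(\det D\mathcal R)^{1/2}$, the hypothesis on $g$ implies

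$$
\|g-\Gamma\|\le C\big(\varepsilon+\Delta\sqrt{n\varepsilon}\big)\le C\Delta\big(C_0^{-1}+\sqrt{c_0}\big).
$$

This contradicts (5.1) when $C_0$ is large and $c_0$ is small. ∎

**Remark 5.3.** Theorem 5.2 covers every tempering schedule with fewer than $1/(C_0\varepsilon)$ steps, however the earlier layers were computed. It leaves out only schedules in which every step changes the bridging density by no more than a constant multiple of the tolerance. For this model, the exponential cost is caused by the tempered bridging densities, since other bridging densities give polynomially many layers of rank two.
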